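# On the Size of Total Dual Integral Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that total dual integrality cannot in general be obtained at polynomial cost, even with additional variables. There are $\{0,1\}$-polytopes $P_k$ which are projections of linear systems of encoding length polynomial in $k$, while for large $k$ every total dual integral (or total dual dyadic) rational system projecting onto $P_k$ has encoding length at least $2^{k-1}$. A similar bound holds for certain cones defined by polynomially many inequalities with coefficients 0 and 1. We also show that, among systems with integral coefficients and right hand sides, asking for integral instead of half-integral dual solutions can raise the number of inequalities from polynomial in $n$ to $2^{\Omega(n)}$.

## 1. INTRODUCTION

Let $P$ be a polyhedron (polyhedra and linear systems are rational throughout; for their general theory see [23]). A *formulation* of $P$ is a system $Ax+Bz\le b$ such that

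$$P=\{x\mid Ax+Bz\le b\text{ for some }z\}. \tag{1}$$

An equation counts as two inequalities. The *length* of the formulation is the number of binary digits needed to write down $A$, $B$ and $b$, and the formulation is *integral* if $A$, $B$ and $b$ are integral. It is *total dual integral* (*t.d.i.*) if the minimum in

$$\max\{wx+w'z\mid Ax+Bz\le b\}=\min\{yb\mid y\ge0,\ yA=w,\ yB=w'\} \tag{2}$$

has an integral optimum solution whenever $w$ and $w'$ are integral and the optimum is finite. Asking only for a half-integral or a dyadic optimum solution defines *total dual half-integral* and *total dual dyadic* formulations (cf. [1]).

Edmonds and Giles [7] proved that for an integral t.d.i. system both sides of (2) have integral optimum solutions, so that (2) becomes a combinatorial min-max theorem. Giles and Pulleyblank [10] proved that every integral polyhedron has such a system. Schrijver [22] showed that in full dimension, and without the variables $z$, there is exactly one minimal such system. He also characterized total dual integrality by two conditions: dyadic dual solutions exist, and half-integral ones can be replaced by integral ones.

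The minimal system may be exponentially large, but there are two ways around it. One is to add variables. For instance, the exponentially many cut inequalities for the dominant of the $s$–$t$ paths can be replaced by a small flow system, which is t.d.i. The other is to allow fractions, since every system becomes t.d.i. after division by a suitable integer [10]. This raises the question whether a compact form of the theorem of Giles and Pulleyblank holds: *does every integral polyhedron with a short formulation have a short t.d.i. formulation?*

We show that the answer is negative, already for $\{0,1\}$-polytopes. We construct such polytopes $P_k$ with formulations of length polynomial in $k$. For large $k$, every t.d.i. formulation of $P_k$ has length at least $2^{k-1}$, and has at least $2^k$ inequalities if it is integral. The same bounds hold for total dual dyadic formulations (Theorem 7). A bound $2^{\Omega(k)}$ on the length also holds for cones given by polynomially many inequalities with coefficients 0 and 1 (Theorem 8).

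So dyadic dual solutions can be exponentially expensive. The step from half-integral to integral solutions can be expensive too. There are $\{0,1\}$-polytopes having an integral, total dual half-integral formulation of length polynomial in $n$, whose integral t.d.i. formulations all have $2^{\Omega(n)}$ inequalities (Theorem 4).

Total dual integrality with additional variables was studied by de Carli Silva and Tunçel [6]. Lower bounds valid for all formulations, such as that of Rothvoss [21], do not apply to our question, since our polyhedra have short formulations. Superpolynomial gaps were known for symmetric formulations [16], simple ones [17], and those based on uncapacitated flows [8]. The closest earlier result seems to be Watson's exponential separation of nonnegative rank from binary rank for partial matrices [24]. We know of no earlier separation of this kind for t.d.i. formulations.

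## 2. SLACK MATRICES AND {0,1}-POLYTOPES

We first reduce the problem to one about matrices. For a prime $p$, let $\mathbb Z_{(p)}$ be the ring of *$p$-integral* rationals, those whose denominator is not divisible by $p$. Let $R$ be $\mathbb Z$ or $\mathbb Z_{(p)}$. The *$R$-rank* of a nonnegative matrix $S$ is the least $N$ such that

$$S(u,v)=\sum_{j=1}^N a_j(u)b_j(v),$$

where all $a_j(u)$ and $b_j(v)$ are nonnegative elements of $R$. An affine map is *integral* if its coefficients, including the constant terms, are integers. The following is an arithmetic version of an argument of Yannakakis [25].

**PROPOSITION 1.** *Suppose a polytope $P$ has a formulation with $N$ inequalities and entries in $R$, for which the minimum in (2) has an optimum solution over $R$ whenever $w,w'$ are integral and the optimum is finite. Let the $g_u$ be integral affine functions which are nonnegative on $P$, and let the $x_v$ be vertices of $P$. Then the matrix $(g_u(x_v))$ has $R$-rank at most $N+1$.*

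*Proof.* The solutions $(x,z)$ with $x=x_v$ form a nonempty face. This face contains a minimal face, which is the solution set of a system of equations $C(x,z)=b'$ taken from the formulation. We claim that this system has a solution over $R$.

If not, then by the Smith normal form there is a rational $y$ such that $yC$ is over $R$ and $yb'\notin R$. After multiplying $y$ by a unit of $R$, we may assume that $yC$ is integral. After adding to each component of $y$ a large multiple of the common denominator of $C$, we may also assume $y\ge0$. The objective $yC$ then has optimum $yb'\notin R$, contrary to the hypothesis.

So there is a solution $(x_v,z_v)$ over $R$. Write $g_u(x)=c_u-w_ux$, and let $y_u$ be an optimum dual solution over $R$ for the objective $(w_u,0)$. Then

$$g_u(x_v)=(c_u-y_ub)+y_u(b-Ax_v-Bz_v) \tag{3}$$

is a sum of $N+1$ terms of the required kind. ∎

To apply Proposition 1 we need a $\{0,1\}$-polytope with a short formulation which has prescribed vertices and satisfies prescribed inequalities. The $\{0,1\}$-vectors in a polytope $W$ with a short formulation usually have a complicated convex hull. We therefore keep the fractional vertices of $W$, and absorb them into a few simple $\{0,1\}$-polytopes. Linear programs which need to be accurate only near $\{0,1\}$-vectors appear, for other purposes, in [2] and [13].

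**PROPOSITION 2.** *Let $W\subseteq[0,1]^d$ be a nonempty polytope, let $\Delta$ be the convex hull of $v_1,\dots,v_s\in\mathbb Z^m$, and let $\psi$ be an integral affine map with $\psi(W)\subseteq\Delta$. Let the positive integer $L$ bound the absolute values of the components of the $v_h$ and of the coefficients of $\psi$. Let $1/\varepsilon\ge2$ be an integer, and suppose:*

(∗) *if $y\in W$, $y^0\in\{0,1\}^d$ and $0<\rho=\|y-y^0\|_\infty<\varepsilon$, then $y^0\in W$ and $\psi\big(y^0+\frac{\varepsilon}{\rho}(y-y^0)\big)\in\Delta$.*

*Then there are a $\{0,1\}$-polytope $P$ and an integral affine map $\sigma$ such that $\sigma(P)\subseteq\Delta$, and such that for each $y\in W\cap\{0,1\}^d$ some vertex of $P$ is mapped to $\psi(y)$. If $W$ has a formulation of length $\ell$, then $P$ has one of length polynomial in $\ell,d,m,s,L,1/\varepsilon$.*

*Proof.* Let $a_{il}$ be the coefficient of $y_l$ in $\psi_i(y)$. We define a vector $\varphi(y)$ consisting of $m$ blocks. For each $l$, block $i$ contains $|a_{il}|$ copies of $y_l$ if $a_{il}>0$, and $|a_{il}|$ copies of $1-y_l$ otherwise. In addition it contains $2L/\varepsilon$ *spare* copies of each of $y_l$ and $1-y_l$.

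The sum of block $i$ differs from $\psi_i(y)$ by an integral constant. Let $\sigma$ take the block sums and subtract these constants, so that $\sigma\varphi=\psi$. Put

$$C_h=\{x\mid 0\le x\le1,\ \sigma(x)=v_h\},\qquad P=\operatorname{conv}\big(\varphi(W)\cup C_1\cup\dots\cup C_s\big). \tag{4}$$

As the blocks are disjoint, each $C_h$ is defined by a totally unimodular system, and its vertices are $\{0,1\}$-vectors. Clearly $\sigma(P)\subseteq\Delta$, and $\varphi(y)$ is a vertex of $P$ for each $y\in W\cap\{0,1\}^d$. The bound on the length follows from Balas's formulation [3] for the convex hull of a union of polytopes. It remains to show that $P$ is a $\{0,1\}$-polytope.

Call $y\in[0,1]^d$ *deep* if $\psi(y)\in\Delta$ and $\varepsilon\le y_l\le1-\varepsilon$ for some $l$. For such $y$ and $l$, write $\psi(y)$ as a convex combination $\sum\lambda_hv_h$. Let $x^h$ arise from $\varphi(y)$ by adding, for each $i$, the number

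$$\frac{\varepsilon}{2L}\big(v_{hi}-\psi_i(y)\big)$$

to every spare copy of $y_l$ in block $i$. This number has absolute value at most $\varepsilon$. Hence $x^h\in C_h$, and $\varphi(y)=\sum\lambda_hx^h$.

If $y\in W$ is neither deep nor integral, let $y^0$ be the nearest $\{0,1\}$-vector. By (∗), $y$ lies on the segment from $y^0\in W$ to the deep point $y^0+\frac\varepsilon\rho(y-y^0)$. So in all cases $\varphi(y)$ is a convex combination of $\{0,1\}$-vectors in $P$. ∎

## 3. HALF-INTEGRAL AND INTEGRAL DUAL SOLUTIONS

We show that a factor 2 in the denominators of the dual solutions can save exponentially many inequalities. Let $n=8m+8$. For a set $U$ of an even number of vertices of $K_n$ and a perfect matching $M$, let $t(U,M)$ be the number of edges of $M$ leaving $U$. This number is even. The matrix $t$ has $\mathbb Z$-rank at most $\binom n2$, with one term for each edge.

**PROPOSITION 3.** *The matrix $\frac12t$ has $\mathbb Z$-rank $2^{\Omega(n)}$.*

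The proof begins by counting pairs, a familiar device for counting functions (cf. [14], [24]). It then adapts Rothvoss's argument [21], in the information-theoretic manner of [5] and [11].

*Proof.* Suppose $\frac12t$ has $\mathbb Z$-rank $N$. For nonnegative integers $a,b$, both terms on the right of

$$ab(ab-1)=a^2\cdot b(b-1)+a(a-1)\cdot b$$

are products of nonnegative factors. Expanding $\frac12t(\frac12t-1)$ therefore gives

$$G(U,M):=t(t-2)=\sum_{j=1}^{N(N+1)}a_j(U)b_j(M) \tag{5}$$

for certain nonnegative functions $a_j,b_j$. Put $\eta=\frac1m\ln\big(N(N+1)\big)$. We show that $\eta$ is at least a positive absolute constant.

Partition the vertices into a set $V_0$ of size 16 and blocks $B_2,\dots,B_m$ of size 8. Fix $C\subset V_0$ of size 8, and a perfect matching $F$ between $C$ and $V_0\setminus C$. Let $H$ be any of the 70 sets of four edges of $F$. Let $U_H$ be the set of ends of $H$ in $C$, let $B_1$ consist of the eight vertices of $V_0$ missed by $H$, and let $C_1=B_1\cap C$.

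For $i\ge2$ fix a set $C_i\subset B_i$ of size 4. In each block $B_i$ fix a perfect matching $M_i$ with no edge leaving $C_i$. The choices for $i\ge2$ are the same for all $H$.

For $i=1,\dots,m$, independently, toss a fair coin $s_i$ and choose a *state* $Z_i$ as follows. For heads, $Z_i$ is uniform on the two pairs $(\emptyset,M_i)$ and $(C_i,M_i)$. For tails, it is uniform on the 105 pairs $(\emptyset,M')$, where $M'$ is a perfect matching of $B_i$.

Let $(U,M)$ be the componentwise union of $(U_H,H),Z_1,\dots,Z_m$. Always $t(U,M)=4$, so that $G(U,M)=8$. Finally choose a uniformly random permutation $\pi$ of all vertices, and an index $J$, equal to $j$ with probability $a_j(\pi U)b_j(\pi M)/8$.

Given $\pi$ and $s=(s_1,\dots,s_m)$, the states are independent. Hence their mutual informations with $J$ satisfy

$$\sum_{i=1}^m I(J;Z_i\mid\pi,s)\le I(J;Z_1,\dots,Z_m\mid\pi,s)\le m\eta.$$

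The blocks are isomorphic and $\pi$ is uniform, so the $m$ terms on the left are equal. Let $\omega=(J,\pi,s_2,\dots,s_m)$. Since $(\pi,s_2,\dots,s_m)$ is independent of $(Z_1,s_1)$, we obtain

$$I(\omega;Z_1\mid s_1)\le\eta. \tag{6}$$

Let $(U^*,M^*)$ be the union of $Z_2,\dots,Z_m$. For a value $\omega=(j,\pi,s_2,\dots,s_m)$, an even set $U_0\subseteq V_0$ and a perfect matching $M_0$ of $V_0$, define

$$Q_\omega(U_0,M_0)=\Pr[\pi,s_2,\dots,s_m]\cdot\mathbb E\big[a_j(\pi(U_0\cup U^*))\,b_j(\pi(M_0\cup M^*))\ \big|\ s_2,\dots,s_m\big].$$

Given the coins, $U^*$ and $M^*$ are independent. So $Q_\omega$ is a nonnegative matrix of rank at most one. It does not depend on $H$, and $\sum_\omega Q_\omega$ is the matrix $t(t-2)$ of the complete graph on $V_0$. Moreover, given $Z_1=z$ and $s_1$, the probability of $\omega$ is

$$D^H_z(\omega)=\tfrac18\,Q_\omega\big((U_H,H)\cup z\big).$$

Every possible value of $(s_1,Z_1)$ has probability at least $1/210$, and the state $z_0=(\emptyset,M_1)$ is possible for both heads and tails. So (6) and Pinsker's inequality give $\|D^H_z-D^H_{z_0}\|_1\le2\sqrt{420\eta}$ for all 106 states $z$.

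Call $H$ *good for* $\omega$ if $D^H_z(\omega)\ge\frac34D^H_{z_0}(\omega)>0$ for all $z$. If it is not, then $D^H_{z_0}(\omega)\le4|D^H_z(\omega)-D^H_{z_0}(\omega)|$ for some $z$. Hence there is an absolute constant $c$ such that, for every $H$,

$$\sum_{\omega:\ H\text{ good for }\omega}D^H_{z_0}(\omega)\ge1-c\sqrt\eta. \tag{7}$$

If $H$ is good for $\omega$, then, as $Q_\omega$ has rank one,

$$Q_\omega(C,F)=\frac{Q_\omega(C,H\cup M_1)\,Q_\omega(U_H,F)}{Q_\omega(U_H,H\cup M_1)}\ge\frac92\,D^H_{z_0}(\omega). \tag{8}$$

Next, at most five sets are good for any one $\omega$. For suppose $H$ and $H'$ are good and $|H'\setminus H|\ge2$. Then some perfect matching $M_0\supseteq H$ of $V_0$ joins two vertices of $U_{H'}$. Thus $t(U_{H'},M_0)$ is 0 or 2, and $Q_\omega(U_{H'},M_0)=0$. But row $U_{H'}$ of $Q_\omega$ is nonzero since $H'$ is good, and column $M_0$ is nonzero since $H$ is good. This is impossible in a matrix of rank one. So any two good sets share three edges. They then all contain the same three edges, or all lie within the same five edges. In either case there are at most five of them.

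Summing (8) over all good pairs $(H,\omega)$ and using (7), we find

$$240=5\sum_\omega Q_\omega(C,F)\ge\tfrac92\cdot70\,(1-c\sqrt\eta)=315\,(1-c\sqrt\eta).$$

This bounds $\eta$ away from zero. ∎

**THEOREM 4.** *For $n=16,24,32,\dots$ there is a $\{0,1\}$-polytope with the following properties:*

(i) *it has an integral, total dual half-integral formulation of length polynomial in $n$, in which every vertex of the polytope is the projection of an integral solution;*

(ii) *each of its integral t.d.i. formulations has $2^{\Omega(n)}$ inequalities.*

*Proof.* Let $E$ be the edge set of $K_n$. Let $\delta(U)$ be the set of edges leaving $U$, and $E(U)$ the set of edges inside $U$. Put

$$W=\{y\in\mathbb Q^E\mid y\ge0,\ y(\delta(u))=1\text{ for each vertex }u\}.$$

In the space of triples $(y,\tau,d)\in\mathbb Q^E\times\mathbb Q\times\mathbb Q^n$, let $\Delta$ be the simplex given by

$$y\ge0,\quad\tau\ge0,\quad y(E)+\tau\le n,\quad y(\delta(u))=\tau+2d_u\ \text{ for each vertex }u. \tag{9}$$

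Its vertices are integral, as $n$ is even. The map $\psi(y)=(y,1,0)$ takes $W$ into $\Delta$. Condition (∗) holds with $\varepsilon=1/n$. Indeed, the integer $y^0(\delta(u))$ differs from 1 by less than 1, so both $y^0$ and $y^0+\frac\varepsilon\rho(y-y^0)$ belong to $W$. Let $P$ be the polytope (4), with $L=n$.

For each even set $U$, the integral linear function

$$g_U=\tfrac12|U|\,\tau+\sum_{u\in U}d_u-y(E(U))$$

equals $\frac12y(\delta(U))$ on $\Delta$. Hence $g_U\sigma$ is nonnegative on $P$. At the vertex of $P$ belonging to a perfect matching $M$ it has the value $\frac12t(U,M)$. So (ii) follows from Propositions 1 and 3.

To prove (i), note that $W$ is the image of the polytope of doubly stochastic matrices $(z_{uv})$ with zero diagonal under the map $y_{uv}=\frac12(z_{uv}+z_{vu})$. Thus each nonempty member of the union in (4) is the image of a polytope $\{z\mid A_hz\le b_h\}$ under a map $z\mapsto T_hz+t_h$, with $A_h$ totally unimodular, $b_h$ integral, and $T_h,t_h$ half-integral. Therefore $P$ has the integral formulation

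$$A_hz^h\le\lambda_hb_h,\qquad\lambda_h\ge0,\qquad\sum_h\lambda_h=1, \tag{10}$$

$$2x=\sum_h(2T_hz^h+2t_h\lambda_h). \tag{11}$$

Every vertex of $P$ comes from a vertex of one of these polytopes, and hence from an integral solution.

The system (10) is t.d.i. Given an integral objective $\sum_h(w^hz^h+c_h\lambda_h)$, take an integral optimum dual solution $y^h$ for $w^h$ over $A_hz\le b_h$. Put $\beta_h=y^hb_h+c_h$ and $\beta=\max_h\beta_h$. Then $y^h$, $\beta-\beta_h$ and $\beta$ are optimum multipliers for the three kinds of constraints.

If the objective also has a term $wx$, give (11) the multipliers $\frac12w$. This leaves a half-integral objective for (10), which has a half-integral optimum dual solution. ∎

The word "integral" cannot be omitted from (ii), since dividing all constraints in (i) by 2 gives a t.d.i. system. To rule out fractional coefficients as well, we shall construct one polytope for which exponentially many primes are needed in the denominators.

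## 4. A MATRIX FOR EACH PRIME

For each prime $p$ with $k$ binary digits we construct a matrix of $\mathbb Z_{(p)}$-rank greater than $2^k$, which has a small nonnegative factorization if the denominator $p$ is allowed. From now on $k$ is sufficiently large, and $r=2k$.

Let $p=\sum_{j=0}^{k-1}p_j2^j$ be any integer with binary digits $p_j$ and $p_{k-1}=1$. Take $\{0,1\}$-variables $\xi_{ji}$ for $0\le j<k$ and $1\le i\le2r$, and put

$$g_j=\sum_{i=1}^{2r}\xi_{ji}-r,\qquad E_j=p_jg_0+g_j-2g_{j+1}.$$

In $E_j$ the term $g_j$ is omitted if $j=0$, and the term $-2g_{j+1}$ is omitted if $j=k-1$. Then

$$\sum_j2^jE_j=p\,g_0. \tag{12}$$

So the equations $E_j=0$ imply $g_0=0$ over $\mathbb Q$, but the derivation divides by $p$.

We split each $E_j$ into terms involving few variables. Make a grid, with rows and columns *labelled* as follows, leaving out those that belong to omitted terms.

| Term of $E_j$ | Row labels | Column labels |
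|---|---|---|
| $p_jg_0$ | $p_j\xi_{0i}$, once for each $i$ | $p_j$, $r$ times |
| $g_j$ | $\xi_{ji}$, once for each $i$ | $1$, $r$ times |
| $-2g_{j+1}$ | $1$, $2r$ times | $\xi_{j+1,i}$, twice for each $i$ |

Thus $E_j$ is the sum of the row labels minus the sum of the column labels. Put a new $\{0,1\}$-variable on each side shared by two cells. The left end of each row and the bottom end of each column carry its label. The right and top boundaries carry 0. For a cell $c$, put

$$d_c=\text{left}+\text{top}-\text{right}-\text{bottom}.$$

Then $|d_c|\le2$, and $d_c$ depends only on $p_j$ and at most four variables. The $d_c$ in grid $j$ add up to $E_j$. The shapes of the grids do not depend on $p$, and the total number $\nu$ of variables satisfies $k^3\le\nu=O(k^3)$.

Write $j(c)$ for the grid containing $c$. Define an integer-valued function on $\{0,1\}^\nu$ by

$$f_p=g_0+2\sum_c|d_c|=\sum_c\Big(2|d_c|+\frac{2^{j(c)}}{p}\,d_c\Big). \tag{13}$$

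The two expressions agree by (12). A term of the last sum is 0 if $d_c=0$, and lies between 1 and 6 otherwise. So $f_p\ge0$, and the *zeros* of $f_p$ are the points at which all $d_c$ vanish.

The next proposition shows that these zeros cannot be accounted for locally modulo $p$. Its proof combines Grigoriev's functional for the knapsack problem [12] with a design of the kind used for modular counting principles (cf. [4]).

**PROPOSITION 5.** *If $p$ is prime, there is a linear functional $\mu$ on the functions $\{0,1\}^\nu\to\mathbb F_p$ such that $\mu(f_p)\ne0$, while $\mu(h)=0$ for each function $h$ which depends on at most $k$ variables and vanishes at all zeros of $f_p$.*

*Proof.* Regard the $g_j$ for a moment as unknowns in $\mathbb F_p$. For each $\gamma\in\mathbb F_p$ the equations $E_j=0$ have a unique solution $g_j=\gamma_j$ with $\gamma_0=\gamma$. Indeed, the first $k-1$ equations determine it, and the last follows from (12).

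At this solution the sum of the row labels and the sum of the column labels of grid $j$ have a common value $n_j$, which is an affine function of $\gamma$. For $\gamma=0$ it is an integer between $r$ and $4r$. So each equation $n_j=s$ with $0\le s<r$ holds for at most one $\gamma$. As $p-1>kr$, we can fix $\gamma\ne0$ such that no $n_j$ belongs to $\{0,\dots,r-1\}$.

Write $(a)_s=a(a-1)\cdots(a-s+1)$. Define a linear functional $\mathcal E$ on the functions of the $\xi_{ji}$ as follows. A squarefree monomial containing $s_j$ of the variables $\xi_{j1},\dots,\xi_{j,2r}$, for each $j$, has the value $\prod_j(r+\gamma_j)_{s_j}/(2r)_{s_j}$. If $s_j<2r$, multiplying the monomial by $\sum_i\xi_{ji}$ multiplies its value by

$$s_j+(2r-s_j)\frac{r+\gamma_j-s_j}{2r-s_j}=r+\gamma_j.$$

Hence

$$\mathcal E(Fg_j)=\gamma_j\,\mathcal E(F)\qquad\text{if }\deg F<2r. \tag{14}$$

A *line* is a row or column of one of the grids. A *matching* is a set of cells with no two in a line. A *configuration* consists of values for the $\xi_{ji}$ and a matching of *marked* cells, meeting only lines whose label has the value 1.

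Let $m_c$ be the indicator that $c$ is marked. For a matching $\pi$, let $m_\pi=\prod_{c\in\pi}m_c$, let $L_\pi$ be the product of the labels of the lines met by $\pi$, and let $\pi_j$ be the part of $\pi$ in grid $j$. By Möbius inversion, each function on configurations has the form $\sum_\pi F_\pi(\xi)m_\pi$, and the products $F_\pi L_\pi$ are uniquely determined. So we may define

$$\mu(Fm_\pi)=\frac{\mathcal E(FL_\pi)}{\prod_j(n_j)_{|\pi_j|}}\quad\text{if }|\pi|\le r,\qquad\mu(Fm_\pi)=0\quad\text{otherwise.}$$

We claim that for each line $a$, with label $\ell_a$, and each polynomial $G$ of degree less than $r$ in the $\xi_{ji}$ and $m_c$,

$$\mu\Big(G\sum_{c\in a}m_c\Big)=\mu(G\ell_a). \tag{15}$$

We may assume $G=Fm_\pi$ with $\deg F+|\pi|<r$. If $\pi$ meets $a$, both functions in (15) equal $G$. Otherwise, let $a$ lie in grid $j$, and let $a'$ run over the lines which cross $a$ and are not met by $\pi$. The $|\pi_j|$ other lines crossing $a$ have their labels among the factors of $L_\pi$. Since $FL_\pi\ell_a$ has degree less than $2r$, (14) gives

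$$\sum_{a'}\mathcal E(FL_\pi\ell_a\ell_{a'})=(n_j-|\pi_j|)\,\mathcal E(FL_\pi\ell_a).$$

Adding a cell of grid $j$ to $\pi$ multiplies the denominator in the definition of $\mu$ by $n_j-|\pi_j|$. This proves (15).

Each configuration determines a point of $\{0,1\}^\nu$. A variable between two cells of a row is set to 1 exactly when the row has a mark to its right. A variable between two cells of a column is set to 1 exactly when the column has a mark above it. These are linear expressions in the $m_c$, and through them $\mu$ acts on functions on $\{0,1\}^\nu$. If every line with label 1 has a mark, then $d_c=m_c-m_c=0$ for all $c$, and the point is a zero of $f_p$.

Now let $h$ be as in the statement. It has degree at most $k$, and each of its variables is either some $\xi_{ji}$ or is determined by the marks in one line. For each of these lines $a$, multiply $h$ by $(1-\ell_a)+\sum_{c\in a}m_c$. By (15), and since $r=2k$, this does not change the value of $\mu$. Then multiply by $\xi_{ji}+(1-\xi_{ji})$ for each $\xi_{ji}$ occurring in $h$.

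Expanding gives a sum of terms $hT$. Here $T$ is the indicator of an event which prescribes the $\xi_{ji}$ in $h$ and, for each of the chosen lines, either the label 0 or the position of the mark. The function $h$ is constant on this event.

Suppose some configuration belongs to the event. Retain its marks in the chosen lines. Retain also the values of the $\xi_{ji}$ that occur in $h$, in the label of a chosen line, or in the label of a line through a retained mark. There are at most $2k=r$ such values, so the other $\xi_{ji}$ can be chosen to make every $g_j$ equal to 0. Each grid then has equally many rows and columns with label 1, and the retained marks extend to a matching meeting all of them. So the event contains a configuration giving a zero of $f_p$. It follows that $hT=0$ in all cases, whence $\mu(h)=0$.

In particular $\mu(|d_c|)=0$ for each $c$, and therefore $\mu(f_p)=\mu(g_0)=\gamma\ne0$. ∎

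Let $q=\nu^6$ and $V=\{1,\dots,q\}^\nu$. A *table* is a $\nu\times q$ matrix $X$ with entries 0 and 1. For $v\in V$, put $X(v)=(X_{1v_1},\dots,X_{\nu v_\nu})$.

**PROPOSITION 6.** *Let $p$ be a prime with $k$ binary digits, and let $V'$ contain at least half of the elements of $V$. Then the matrix with entries $f_p(X(v))$, where $v\in V'$ and $X$ is any table, has $\mathbb Z_{(p)}$-rank greater than $2^k$.*

We use Razborov's rank method [20], as applied by Pitassi and Robere [19], together with a decomposition of rectangles of the kind used in [9] and [18]. We also need Janson's inequality [15], which says the following. Suppose each of several events states that certain independent random bits are all 1. Let $\lambda$ be the sum of their probabilities. Let $\lambda'$ be the sum of the probabilities of their intersections, over all ordered pairs of events, equal or not, which share a bit. Then the probability that none occurs is at most $\exp(-\lambda^2/(2\lambda'))$.

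*Proof.* Suppose the matrix is a sum of at most $2^k$ terms $a_j(v)b_j(X)$ with nonnegative $p$-integral factors. The support $V_j\times\mathcal X_j$ of a term contains no zero entry of the matrix.

Choose $\theta:\{0,1\}^\nu\to\mathbb F_p$ such that $\mu(h)=\sum_z(-1)^{\nu-|z|}\theta(z)h(z)$ for all $h$. Thus $\mu(h)$ is the coefficient of $z_1\cdots z_\nu$ in the multilinear polynomial representing $\theta h$. Define matrices over $\mathbb F_p$ by

$$\Theta(v,X)=\theta(X(v)),\qquad\Theta'(v,X)=\theta(X(v))\,f_p(X(v)).$$

Reducing the factorization modulo $p$, we find that for any set $\mathcal X$ of tables

$$\operatorname{rank}\Theta'[V',\mathcal X]\le\sum_j\operatorname{rank}\Theta[V_j,\mathcal X_j\cap\mathcal X]. \tag{16}$$

We shall choose $\mathcal X$ so that (16) fails.

First we remove *pieces* from each $V_j$, as long as the remaining set $Y$ has more than $q^{\nu-k/4}$ elements. Choose a maximal set $S\subseteq\{1,\dots,\nu\}$ for which some $u\in\{1,\dots,q\}^S$ is the restriction of at least $q^{-|S|/2}|Y|$ elements of $Y$. These elements form the next piece.

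A piece has at most $q^{\nu-|S|}$ elements, so $|S|<k/2$. No pair $(S,u)$ is used twice. Hence for each $j$ there are at most $(2\nu q+1)^{k/2}\le\nu^{4k}$ ways to choose a piece and a vector $\alpha\in\{0,1\}^S$. By the maximality of $S$, if $T$ is nonempty and disjoint from $S$, then any given restriction to $T$ is shared by at most a fraction $q^{-|T|/2}$ of the piece.

Consider a piece and an $\alpha$ that extends to a zero of $f_p$, and fix such a zero $z$. Call a table $X$ *exceptional* if there is no $v$ in the piece for which $X(v)$ agrees with $z$ outside $S$. For a uniformly random table, Janson's inequality applies to the bits indicating that $X_{il}=z_i$, with one event for each $v$. Grouping pairs $v,v'$ by the set $T$ of coordinates outside $S$ in which they agree, we get

$$\frac{\lambda'}{\lambda^2}\le\sum_{T\ne\emptyset}2^{|T|}q^{-|T|/2}\le(1+2\nu^{-3})^\nu-1\le4\nu^{-2}.$$

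Hence the fraction of tables which are exceptional for some $j$, some piece and some $\alpha$ is at most $2^k\nu^{4k}e^{-\nu^2/8}<2^{-\nu}$. Let $\mathcal X$ consist of all other tables.

View the rows of $\Theta'$ as multilinear polynomials in the entries of $X$. Since $\mu(f_p)\ne0$, row $v$ contains the monomial $\prod_iX_{iv_i}$, which occurs in no other row. So each nontrivial combination of rows is a nonzero multilinear polynomial of degree $\nu$. Such a polynomial is nonzero at a fraction at least $2^{-\nu}$ of all $\{0,1\}$-points, and hence somewhere on $\mathcal X$. Thus the left hand side of (16) equals $|V'|\ge\frac12q^\nu$.

To bound the right hand side, take a piece of $V_j$ and a table $X\in\mathcal X_j\cap\mathcal X$, and let $\alpha=(X_{iu_i})_{i\in S}$. Then $\alpha$ does not extend to a zero of $f_p$. Otherwise, as $X$ is not exceptional, $V_j\times\mathcal X_j$ would contain a zero entry.

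It follows that the polynomial $\theta_\alpha$, obtained by substituting $\alpha$ in $\theta$, has degree less than $\nu-k$. For suppose it has a monomial on a set $T$ with $|T|\ge\nu-k$, and take $T$ maximal. Let $h$ be the product of $\prod_{i\notin S\cup T}z_i$ and the indicator that $z$ agrees with $\alpha$ on $S$. Then $h$ depends on at most $k$ variables and vanishes at all zeros of $f_p$. But $\mu(h)$ is, up to sign, the coefficient of that monomial. This contradicts Proposition 5.

So on the tables in $\mathcal X_j\cap\mathcal X$ with a given $\alpha$, the rows of $\Theta$ in the piece are combinations of monomials of degree less than $\nu-k$, each using at most one entry from each row of $X$. The number of such monomials is

$$\sum_{i>k}\binom\nu iq^{\nu-i}\le q^\nu\nu^{-5k}.$$

Adding over all pieces and all $\alpha$, and counting the rows in no piece one by one, we see that the right hand side of (16) is at most

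$$2^k\big(\nu^{4k}\cdot q^\nu\nu^{-5k}+q^{\nu-k/4}\big)\le2^{k+1}\nu^{-k}q^\nu<\tfrac12q^\nu.$$

This is a contradiction. ∎

## 5. THE LENGTH OF TOTAL DUAL INTEGRAL FORMULATIONS

We now place the matrices of Proposition 6, for all primes with $k$ digits, in a single polytope.

Let $\Lambda$ be the space spanned by the functions $V\to\mathbb Q$ that depend on at most four coordinates. It has a basis consisting of the products of at most four indicators $[v_i=l]$, with distinct indices $i$ and with each $l\ne1$. Evaluating this basis at the vectors $v$ with at most four coordinates different from 1 gives a unitriangular $\{0,1\}$-matrix. We identify each member of $\Lambda$ with its list of values at these vectors. Its value at an arbitrary $v\in V$ is then an integral linear function $e_v$ of the list.

For a cell $c$, let $I_c$ be the set of indices of the at most four variables written on its sides. Let $\mathcal T$ be the set of pairs $\tau=(c,u)$ with $u\in\{1,\dots,q\}^{I_c}$. Let $s_\tau\in\Lambda$ be the indicator that $v$ agrees with $u$ on $I_c$. Each $s_\tau$ is a $\{0,1\}$-vector, and both $|\mathcal T|$ and $\dim\Lambda$ are polynomial in $k$. By (13), each function $v\mapsto f_p(X(v))$ is an integral vector in the cone generated by the $s_\tau$.

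**THEOREM 7.** *There are $\{0,1\}$-polytopes $P_k$ having formulations of length polynomial in $k$, such that the following holds for all large $k$. Each total dual dyadic formulation of $P_k$, and in particular each t.d.i. formulation, has length at least $2^{k-1}$. If it is integral, it has at least $2^k$ inequalities.*

*Proof.* By the *bits* we mean the entries of $X$ and the digits $p_0,\dots,p_{k-1}$. For $\tau=(c,u)$ and $s_\tau(v)=1$, the number $d_c(X(v))$ is a function $d_\tau$ of at most five bits.

Take variables $y_{T,\alpha}$ and $y'_{T,\alpha}$ for each set $T$ of at most five bits and each $\alpha\in\{0,1\}^T$. Call $y$ *consistent* if

$$y_{T,\alpha}=y_{T\cup\{\beta\},(\alpha,0)}+y_{T\cup\{\beta\},(\alpha,1)}$$

whenever $|T|\le4$ and $\beta$ is a bit outside $T$. For a function $h$ of the bits in $T$, write $y(h)=\sum_\alpha h(\alpha)y_{T,\alpha}$. We use the same terms for $y'$.

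Let $I$ be the set of indices of the variables $\xi_{01},\dots,\xi_{0,2r}$. Define $\psi(y)\in\Lambda$ and numbers $\lambda_\tau$ by

$$\psi(y)(v)=\sum_{i\in I}y(X_{iv_i})-r+2\sum_\tau y(|d_\tau|)\,s_\tau(v),\qquad\lambda_\tau=2y(|d_\tau|)+2^{j(c)-k}\,y'(d_\tau).$$

The map $\psi$ is integral, with coefficients bounded by a polynomial in $k$. Let $W$ be the set of all $y$ for which there is a $y'$ satisfying

$$y\text{ and }y'\text{ are consistent},\qquad y(1)=y(p_{k-1})=1,\qquad0\le y\le y'\le2y, \tag{17}$$

$$\sum_j2^{j-k}\,y'(p_j)=1,\qquad\psi(y)=\sum_\tau\lambda_\tau s_\tau. \tag{18}$$

Then $W$ lies in the unit cube, and this formulation of it has length polynomial in $k$. It follows from (17) that $0\le\lambda_\tau\le6$. Hence $\psi(W)$ is contained in the convex hull $\Delta$ of the origin and the vectors $7|\mathcal T|s_\tau$.

A table $X$ and an integer $p$ with $k$ digits determine a $\{0,1\}$-vector $y^0$, where $y^0_{T,\alpha}=1$ exactly when the bits in $T$ have the values $\alpha$. This vector belongs to $W$. Indeed, take $y'=(2^k/p)y^0$. The last equation of (18) is then the identity (13), and the other conditions are immediate. Moreover $\psi(y^0)(v)=f_p(X(v))$, and each of the corresponding numbers $\lambda^0_\tau$ is 0 or lies between 1 and 6.

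We verify (∗) for a small absolute constant $\varepsilon$. Let $y\in W$, with accompanying vector $y'$, be at distance $\rho$ from a $\{0,1\}$-vector $y^0$, where $0<\rho<\varepsilon\le\frac13$. The equations on $y$ in (17) have at most three variables each, with coefficients $\pm1$. So $y^0$ satisfies them too. It therefore comes from a table and an integer $p$ with $k$ digits, and belongs to $W$.

Put $t=y'(1)$. Where $y^0$ is 0, the vector $y'$ is at most $2\rho$. By consistency, $y'=ty^0+O(\rho)$ componentwise. The first equation of (18) now gives $tp/2^k=1+O(\rho)$, and so $t=2^k/p+O(\rho)$. All implied constants are absolute. Hence there is an absolute integer $C\ge3$ such that $|\lambda_\tau-\lambda_\tau^0|\le C\rho$ for all $\tau$. Take $\varepsilon=1/C$. Then the number

$$\lambda^0_\tau+\frac\varepsilon\rho(\lambda_\tau-\lambda^0_\tau)$$

lies in $[0,1]$ if $\lambda^0_\tau=0$, because $\lambda_\tau\ge0$. It lies in $[0,7]$ if $1\le\lambda_\tau^0\le6$. By (18), this proves (∗).

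Let $P_k$ and $\sigma$ be given by Proposition 2. Then $P_k$ has a formulation of length polynomial in $k$. The integral affine functions $e_v\sigma$ are nonnegative on $P_k$. For each $X$ and $p$ they take the values $f_p(X(v))$ at some vertex of $P_k$.

Consider a total dual dyadic formulation of $P_k$ with fewer than $2^k$ inequalities, and let $p$ be a prime with $k$ digits. Dyadic numbers are $p$-integral. If all entries of the formulation were $p$-integral too, Proposition 1 would contradict Proposition 6. So every prime between $2^{k-1}$ and $2^k$ divides the denominator of some entry. In particular the formulation is not integral. By the prime number theorem, the product of these primes is $\exp\big((1+o(1))2^{k-1}\big)$. Hence the denominators alone have at least $2^{k-1}$ binary digits. Since a formulation with at least $2^k$ inequalities has length at least $2^k$, both assertions follow. ∎

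By the scaling result of [10], a t.d.i. formulation with arbitrary rational entries never needs more inequalities than an ordinary formulation. So the first bound in Theorem 7 necessarily concerns the length.

The short formulations of the $P_k$ use additional variables. For cones, the same phenomenon occurs with a short system in the original variables, and dual integrality need only be required for $w'=0$.

**THEOREM 8.** *There are $\{0,1\}$-matrices $A_k$, with numbers of rows and columns polynomial in $k$, having the following property. Suppose a formulation of the cone $\{x\mid A_kx\ge0\}$ is such that the minimum in (2) has a dyadic optimum solution whenever $w$ is integral, $w'=0$, and the optimum is finite. Then it has length $2^{\Omega(k)}$.*

*Proof.* Let the rows of $A_k$ be the vectors $s_\tau$. Each $e_v$, viewed as a column vector, is an integral point of the cone, of length polynomial in $k$.

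Let $Ax+Bz\le b$ be a formulation as described, of length $\ell$. For each $v$ there is a $z_v$ of length $(\ell+k)^{O(1)}$ with $Ae_v+Bz_v\le b$, since a solvable linear system has a solution of polynomial length [23, Chapter 10]. So for each $v$, at most $(\ell+k)^{O(1)}$ primes divide a denominator in $A$, $B$, $b$ or $z_v$.

There are at least $2^k/(2k)$ primes with $k$ digits. Suppose $\ell<2^{ck}$, where $c>0$ is a sufficiently small constant. Then, by averaging, there is such a prime $p$ for which $A$, $B$, $b$ and $z_v$ are $p$-integral for at least half of all $v$.

For a table $X$, let $w_X\in\Lambda$ be the function $v\mapsto f_p(X(v))$. It is integral, and it is a nonnegative combination of the $s_\tau$. So the objective $(-w_X,0)$ has optimum 0. Let $y_X$ be a dyadic optimum dual solution. Then

$$f_p(X(v))=w_Xe_v=y_X(b-Ae_v-Bz_v).$$

By Proposition 6 the formulation has more than $2^k$ inequalities. This contradicts $\ell<2^{ck}$. ∎

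Schrijver [22] asked for an efficient way to find a basis for the integral vectors in a cone with given generators. Theorem 8 excludes, without any complexity assumption, even a natural implicit description of polynomial length. If the integral vectors in the cone generated by the $s_\tau$ are exactly the vectors $yA$ with $y\ge0$ integral and $yB=0$, then $A$ and $B$ together have length $2^{\Omega(k)}$. Indeed, $Ax+Bz\ge0$ is then a formulation of the kind considered in the theorem.

The polytopes in Theorems 4 and 7 were constructed for the purpose. We do not know whether a classical polytope with a short formulation, such as the spanning tree polytope, behaves in the same way. Nor do we know whether the bounds on the *number* of inequalities have an analogue when $A$ and $B$ must be integral but $b$ may be an arbitrary rational vector.
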